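# Which finite information structures can agents create by communication? A complete criterion for statistical security against passive coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite information structure is a joint distribution of signals, one for each agent. We determine when agents holding arbitrarily many independent samples of one such structure can produce a sample of another, with arbitrarily small error, so that no coalition from a prescribed family learns more than its own output signals reveal. The agents follow the protocol and have no further inputs, and the cost of the protocol is unrestricted. The criterion covers any number of agents, any family of coalitions, and either public discussion or any connected network of private channels.

With private channels between all agents, the criterion is the following. Whenever two prescribed coalitions together contain every agent, and their conditional expectations commute in the given structure, they must also commute in the target. This characterizes the distributions that can be securely sampled without setup or honest majority, and the setups from which every distribution can be sampled.

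**Keywords:** multiagent epistemic logic, distributed knowledge, coalition, secure sampling, secure reduction

## 1 Introduction

Epistemic logic lets a designer say what the parts of a distributed system should and should not know. Ajspur, Goranko and Shkatov [3] gave a tableau procedure for the logic **CMAEL(CD)**, which has operators for the common and the distributed knowledge of every coalition. Their aim is the specification and design of such systems, and they motivate the coalitional operators by the role of communication in cooperation. A satisfiability procedure, however, ends with a model, whereas a designer needs a protocol. This paper concerns the step from a finite model to a protocol.

### 1.1 Attaining a model by communication

Consider a finite epistemic model with a common prior, in which a state is determined by what the agents observe. A trusted dealer could draw a state and tell each agent its observation. The distributed knowledge of each coalition would then be exactly what the model prescribes. If one of the agents acts as the dealer, that agent knows too much. We ask when the agents can do without a dealer, possibly using some correlated information that they hold at the outset, called the *setup*.

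In cryptographic terms, we ask when one multiparty correlation securely reduces to another, with statistical security against passive coalitions. There are two evident obstructions:

- Groups that are independent given the information of a coalition remain so after public discussion.
- If two coalitions cover all agents and their conditional expectations commute, they still commute after the discussion.

Our main result, Theorem 1, is that these are the only obstructions, provided that the setup may be sampled arbitrarily often and an arbitrarily small error is allowed. Under the same assumptions, and with private channels between all agents, it has the following consequences.

- Without setup, a distribution can be sampled securely against all coalitions if and only if this is possible for each of its bipartitions, regarded as a two-party distribution.
- A setup suffices for every target if and only if no two proper coalitions from the prescribed family cover all agents and have commuting expectations.
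- Against all coalitions, the structures on a fixed set of agents form a finite distributive lattice up to mutual reducibility. It has 18 elements for three agents.

Without setup our protocols can also be made to preserve every **CMAEL(CD)**-formula exactly, when all coalitions are prescribed. If there is no setup and the prior is uniform, they have no error at all. These are feasibility results, and our protocols are not efficient.

### 1.2 Related work and comparison

Fagin, Halpern and Vardi [12] studied which states of knowledge communication can produce, in a setting without probabilities. The work closest to ours comes from information-theoretic cryptography.

- With private channels and an honest majority, everything can be computed securely [5, 7]. The same holds whenever no two prescribed coalitions cover all agents [14].
- For two parties, every finite correlation is either trivial or sufficient for all secure computation [15, 17]. The impossibility side is developed in [21].
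- Secret key agreement by public discussion is studied in [18], and for many terminals in [10].
- The graphs of pairwise oblivious transfer that suffice for secure computation are studied in [13, 16]. Oblivious transfer over incomplete networks is characterized in [19].
- Prabhakaran and Prabhakaran [20] characterize what many parties can sample by public discussion without setup. For private channels, they reduce the case of pairwise setups to the case of no setup. To our knowledge, that case has remained open.
- For functions of private inputs, Chor and Ishai [8] show that partition arguments do not characterize privacy. Agarwal, Anand and Prabhakaran [2] give a necessary condition and a stronger sufficient condition for functions with a single receiver, both in terms of commuting permutations.

The sampling results above restrict the number of agents, the coalitions, the setup or the target. Theorem 1 restricts none of these beyond finiteness.

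We use several known ideas. Commuting permutations appear in [2]. Finite groups whose relations survive the deletion of generators are used by Auinger, Bitterlich and Otto [4]. Our counters resemble the almost invariant reservoirs of quantum information theory [1, 11], and we cut them off by the usual Følner argument. Lemma 9 is a known two-party fact [9, 15, 18], and Lemma 10 is standard sequential composition [6]. We include proofs of both. The main new steps are a protocol that distributes cosets of a random group element without a dealer, and its combination with counters to obtain arbitrary priors.

### 1.3 Structure of the paper

Section 2 defines information structures and protocols, and Section 3 states the criterion. Section 4 constructs a protocol from two idealized operations. Section 5 proves the criterion sound and complete. Section 6 derives consequences and discusses complexity.

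## 2 Information structures and protocols

Fix a finite non-empty set $\Sigma$ of agents. A *coalition* is a subset $A\subseteq\Sigma$, and $\bar A=\Sigma\setminus A$. The restriction of a tuple $y$ to $A$ is written $y_A$. We write $\operatorname{dist}$ for total variation distance, and "within $\varepsilon$" refers to this distance.

### 2.1 Information structures and epistemic models

**Definition 1.** An *information structure* is a probability distribution $P$ on a product $\prod_{a\in\Sigma}Y_a$ of finite sets of *signals*. The elements of its support $Y$ are its *states*.

Let $\mathcal R^D_A$ relate the states that agree on $A$. With any labelling of the states by atomic propositions, this gives a coalitional multiagent epistemic model (CMAEM) in the sense of [3]. The operator $\mathbf D_A$ is the box of $\mathcal R^D_A$, and $\mathbf C_A$ is the box of the transitive closure of $\bigcup_{a\in A}\mathcal R^D_{\{a\}}$. Every finite CMAEM in which $\mathcal R^D_\Sigma$ is the identity arises in this way, with equivalence classes as signals.

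The quantitative counterpart of $\mathbf D_A$ is the conditional expectation operator $\mathbf E_A$, which acts on functions $g:Y\to\mathbb R$ by
$$(\mathbf E_Ag)(y)=\sum_{y'\in Y}P(y'\mid y_A)\,g(y').$$
If $y_A$ has probability zero, we let $P(\cdot\mid y_A)$ be any fixed distribution on the tuples extending $y_A$.

### 2.2 Protocols and attainability

**Definition 2.** Let $Q$ be an information structure, called the *setup*. A *protocol from $Q$* starts with a fixed number of independent samples $x=(x^1,\dots,x^k)$ of $Q$. Each agent sees its own signals in these samples.

A fixed finite sequence of steps follows. In each step, a designated agent privately draws a value from a finite set, with a distribution depending on its view. It then publicly announces a function of its view and that value.

The *view* of a coalition $A$ is $V_A=(x_A,c_A,\tau)$, where $c_A$ lists the draws of its members and $\tau$ is the transcript of announcements. At the end, each agent $a$ outputs a signal $\mathrm{out}_a$ determined by its view.

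Private channels are a special case, treated in Section 6.1. From now on we fix a family $\mathcal A$ of coalitions. It need not be closed under subsets. It may contain $\emptyset$, which represents an outside listener.

**Definition 3.** A protocol *attains $P$ with error $\varepsilon$* if both of the following hold.

1. The law of $\mathrm{out}$ is within $\varepsilon$ of $P$.
2. For each $A\in\mathcal A$ there is a randomized map $\mathrm{Sim}_A$ such that the law of $(V_A,\mathrm{out})$ is within $\varepsilon$ of the law of $(\mathrm{Sim}_A(y_A),y)$, where $y$ is drawn from $P$.

The structure $P$ is *attainable from $Q$* if, for every $\varepsilon>0$, some protocol from $Q$ attains it with error $\varepsilon$.

This is the usual simulation requirement for passive coalitions. It can also be expressed through posterior beliefs. Put
$$\mathrm{leak}_A=\mathbb E\;\operatorname{dist}\big(\mathrm{law}(\mathrm{out}\mid V_A),\;P(\cdot\mid \mathrm{out}_A)\big).$$

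**Lemma 1.** *If a protocol attains $P$ with error $\varepsilon$, then $\mathrm{leak}_A\le2\varepsilon$ for all $A\in\mathcal A$. Conversely, if the law of $\mathrm{out}$ is within $\varepsilon$ of $P$ and all these leaks are at most $\varepsilon$, then the protocol attains $P$ with error $2\varepsilon$.*

*Proof.* Let $\mu$ be the law of $(V_A,\mathrm{out})$. Let $\mu'$ result from $\mu$ by redrawing the output from $P(\cdot\mid\mathrm{out}_A)$. Then $\operatorname{dist}(\mu,\mu')=\mathrm{leak}_A$.

Let $\mu''$ be the law of $(\mathrm{Sim}_A(y_A),y)$. The laws $\mu'$ and $\mu''$ arise from their marginals on the pair (view, signals of $A$) by the same kernel. Hence their distance equals the distance between these marginals. Moreover, $\mu$ and $\mu'$ have the same marginal. The triangle inequality gives the first claim. For the second, take $\mathrm{Sim}_A$ to be the conditional law of $V_A$ given $\mathrm{out}_A$, so that the marginals are within $\varepsilon$. ∎

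## 3 Decoupled sets and regions

For $S\subseteq\Sigma$ and a state $y$, let $P^y_S$ be the conditional distribution of the signals of $S$ given that the signals of $\bar S$ are $y_{\bar S}$.

**Definition 4.** Disjoint non-empty sets $S,T\subseteq\Sigma$ are *decoupled in $P$* if $\mathbf E_{\bar S}\mathbf E_{\bar T}=\mathbf E_{\bar T}\mathbf E_{\bar S}$.

**Lemma 2.** *The following are equivalent.*

1. *$S$ and $T$ are decoupled in $P$.*
2. *$P^y_S=P^{y'}_S$ whenever the states $y,y'$ agree outside $T$.*
3. *For each tuple $w$ of signals outside $S\cup T$, the matrix $P(u,v,w)$, indexed by the signals $u$ of $S$ and $v$ of $T$, is a direct sum of positive matrices of rank one, up to permutations and zero rows and columns.*

*Proof.* Assume (1), and let $g$ be the indicator of $y_S=u$. Since $S\subseteq\bar T$, we have $\mathbf E_{\bar T}g=g$. Hence $\mathbf E_{\bar S}g=\mathbf E_{\bar T}\mathbf E_{\bar S}g$ depends only on $y_{\bar T}$. Its value at $y$ is $P^y_S(u)$, so (2) holds.

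Condition (2) says that two columns with positive entries in a common row are proportional. Then all columns in a connected component of the bipartite graph of positive entries are proportional, which gives (3).

Under (3), the signals of $S$ and $T$ are independent on each block. Both composites of the two operators therefore average over the block, which gives (1). ∎

*Example 1.* Deal one card to each of $n\ge2$ agents from a shuffled deck of $m\ge n$ cards. If $m=n$, then $P^y_S$ is a uniform rearrangement of the cards held by $S$, so all disjoint sets are decoupled. If $m>n$, then none are: exchanging a card of $T$ for an undealt card changes the support of $P^y_S$.

Call a partition of $\bar A$ *independent* if, under the setup $Q$, the signals of its blocks are mutually independent given the signals of $A$. The common refinement of two independent partitions is independent, because a marginal of a product distribution is a product. So there is a finest independent partition.

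**Definition 5.** The *regions of $A$* are the blocks of the finest independent partition of $\bar A$. We write $\mathcal S$ for the set of all regions of coalitions in $\mathcal A$.

Regions always refer to the setup $Q$. The coalition $\Sigma$ has no regions.

**Definition 6.** The structure $P$ is *admissible* for $Q$ and $\mathcal A$ if both of the following hold.

- **(A1)** For each $A\in\mathcal A$, the signals of the regions of $A$ are mutually independent under $P$ given the signals of $A$.
- **(A2)** Any two disjoint members of $\mathcal S$ that are decoupled in $Q$ are decoupled in $P$.

**Theorem 1.** *Let $P$ and $Q$ be finite information structures on $\Sigma$, and let $\mathcal A$ be any family of coalitions. Then $P$ is attainable from $Q$, in the sense of Definition 3, if and only if it is admissible.*

The proof occupies Sections 4 and 5.

## 4 Procedure for attaining an admissible structure

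Throughout this section $P$ is admissible. Two distinct regions are *linked* if they intersect, or if they are disjoint and not decoupled in $Q$. By (A2), distinct unlinked regions are disjoint and decoupled in $P$.

### 4.1 Basic ideas and overview of the procedure

For the moment we grant the agents two operations in addition to announcements.

- $\mathsf{Send}_S$, for a region $S$: one member of $S$ supplies a message, and all members of $S$ receive it.
- $\mathsf{Comp}_{S,T}$, for disjoint linked regions and a function $f$ on a finite domain: all members of $S$ hold $\alpha$, all members of $T$ hold $\beta$, and all members of $T$ receive $f(\alpha,\beta)$.

An operation adds to an agent's view only that agent's own input and output. We call a protocol using these operations *ideal*. Section 5.2 removes them.

We associate with each region a permutation of the states that changes only the signals of that region. In the *dealing phase*, the agents jointly draw an element of a group generated by such permutations. Each coalition learns that element only up to the permutations of the regions that it does not meet.

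This produces a uniformly distributed state in an orbit. To obtain the prior $P$, we attach a counter to each region. The counters express $P(y)$ as a product of factors, each known to one region. In the *selection phase*, the regions use these factors as probabilities of accepting the deal.

### 4.2 Moves and counters

For every non-empty set of tuples of signals, fix a cyclic permutation of it. For $S\in\mathcal S$, the *move* $\gamma_S$ applies to $y_S$ the permutation fixed for the support of $P^y_S$, and leaves $y_{\bar S}$ unchanged. It is a permutation of $Y$ whose cycles are the classes of $\mathcal R^D_{\bar S}$. Permutations act on the right. Put
$$J(A)=\{S\in\mathcal S: S\cap A=\emptyset\}.$$

**Lemma 3.**

1. *If $S\neq T$ are unlinked, then $\gamma_S$ and $\gamma_T$ commute, and the ratio $P(y\gamma_S)/P(y)$ is unchanged when $y$ is replaced by $y\gamma_T$.*
2. *For $A\in\mathcal A$, the orbits in $Y$ of the moves $\gamma_S$ with $S\in J(A)$ are the classes of $\mathcal R^D_A$.*

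*Proof.* The effect of $\gamma_S$ and the stated ratio depend only on $y_S$ and $P^y_S$. By Lemma 2, $\gamma_T$ changes neither. The same holds with $S$ and $T$ exchanged, which proves (1).

The moves in (2) fix $y_A$, and they include the moves of all regions of $A$. By (A1), a class of $\mathcal R^D_A$ is the product of its projections to these regions, with $y_A$ fixed. So its states can be reached from one another by changing one region at a time. ∎

The numbers $P(y)$, for $y\in Y$, generate a finitely generated torsion-free subgroup of the multiplicative positive reals. Let $\chi$ be an isomorphism from $\mathbb Z^d$ onto this subgroup, and put $\ell(y)=\chi^{-1}(P(y))$.

For a positive integer $N$, extend the moves to pairs $(y,e)$, where $e=(e_S)_{S\in\mathcal S}$ and each *counter* $e_S$ lies in $(\mathbb Z/N)^d$. The extended move $\gamma_S$ replaces $y$ by $y\gamma_S$, adds $\ell(y\gamma_S)-\ell(y)$ to $e_S$, and fixes the other counters. These are permutations. By Lemma 3(1), moves of unlinked regions still commute.

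Fix an orbit $O\subseteq Y$ of the group generated by all moves, and fix a state $o\in O$. Let $\Omega$ be the orbit of $z_0=(o,0)$. Every $(y,e)\in\Omega$ satisfies
$$\sum_{S\in\mathcal S}e_S\equiv \ell(y)-\ell(o)\pmod N. \tag{1}$$

**Lemma 4.** *For every $\eta>0$ there are $N$ and $\omega:(\mathbb Z/N)^d\to[0,1]$ with the following property. The weights $\prod_S\omega(e_S)$ are not all zero on $\Omega$, and the distribution $\nu$ on $\Omega$ proportional to them satisfies, for every $J\subseteq\mathcal S$,*
$$\sum_C\nu(C)\operatorname{dist}(\nu_C,P_C)\le\eta .$$
*Here $C$ ranges over the orbits in $\Omega$ of the moves from $J$ with $\nu(C)>0$. The distribution $\nu_C$ is the law of $y$ under $\nu(\cdot\mid C)$, and $P_C$ is $P$ conditioned on the projection of $C$ to $Y$.*

*Proof.* Let $p=\min_{y\in Y}P(y)$. Choose an integer $c\ge1$ with $c\ge|Y|\max_{y,y'}\|\ell(y)-\ell(y')\|_\infty$. Choose $m$ with
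$$|Y|(2mc+1)^{d|\mathcal S|}<(1+\eta p)^m,$$
and then choose $N>2(|\mathcal S|+1)mc$.

Let $B_j$ consist of those $(y,e)\in\Omega$ for which every coordinate of every counter has a representative in $[-jc,jc]$. We have $|B_0|\ge1$ and $|B_m|<(1+\eta p)^m$. So for some $j<m$,
$$|B_{j+1}\setminus B_j|\le\eta p\,|B_j|. \tag{2}$$

If a counter value has a representative $r\in[-jc,jc]^d$, give it the weight $\omega=\chi(r)/K$, where $K$ is the maximum of $\chi$ on the integer points of this cube. Give all other values weight zero.

On $B_j$, the two sides of (1), computed with these representatives, differ by less than $N$ in each coordinate. They are therefore equal. Applying $\chi$, we see that the weight of $(y,e)\in B_j$ is $P(y)/(P(o)K^{|\mathcal S|})$. Thus $\nu$ is supported on $B_j$, where it equals $P(y)/Z$ for a constant $Z\ge p|B_j|$.

Fix an orbit $C$ with $\nu(C)>0$, and let $X\subseteq Y$ be its projection. For $y\in X$, let $n_y$ and $n'_y$ count the points over $y$ in $C\cap B_j$ and in $C\cap B_{j+1}$, respectively. Put $n=\max_{y\in X}n_y$.

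Any state of $X$ is carried to any other by a sequence of fewer than $|Y|$ moves from $J$. Such a sequence is injective, preserves $C$, and maps $B_j$ into $B_{j+1}$. Hence $n\le n'_y$ for every $y\in X$.

We have $\nu(C)\le nP(X)/Z$ and $\nu_C(y)\ge (n_y/n)P_C(y)$. Consequently,
$$\nu(C)\operatorname{dist}(\nu_C,P_C)\le\frac1Z\sum_{y\in X}(n-n_y)P(y)\le\frac{|C\cap(B_{j+1}\setminus B_j)|}{Z}.$$
Summing over $C$ and using (2) proves the lemma. ∎

### 4.3 Dealing phase

Consider the direct product of copies of $\mathrm{Sym}(\Omega)$ indexed by the subsets $K\subseteq\mathcal S$. Let $\hat\gamma_S$ have $K$-th coordinate $\gamma_S$ if $S\in K$, and the identity otherwise. Let $G_J$ be the subgroup generated by the $\hat\gamma_S$ with $S\in J$, and put $G=G_{\mathcal S}$. This finite group acts transitively on $\Omega$ through its coordinate $\mathcal S$. Generators of unlinked regions commute.

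For $g\in G$, define $g_J$ by $g_J(K)=g(J\cap K)$. The map $g\mapsto g_J$ is a homomorphism. It fixes the generators from $J$ and sends the others to $1$, so it is a retraction onto $G_J$. Moreover $(g_J)_K=g_{J\cap K}$, and it follows that $G_J\cap G_K=G_{J\cap K}$.

Write $J-S$ for $J\setminus\{S\}$. The *shares* of $g$ belonging to the region $S$ are the elements
$$t_{J,S}=g_J\,(g_{J-S})^{-1}\qquad(J\subseteq\mathcal S).$$
Note that $t_{J,S}=1$ when $S\notin J$.

**Lemma 5.**

1. *$(t_{J,S})_K=t_{J\cap K,S}$.*
2. *The shares belonging to the regions outside $J$ determine the coset $gG_J$ and are determined by it.*
3. *For distinct $S,T\in J$, we have $t_{J,T}=t_{J,S}\;t_{J-S,T}\;(t_{J-T,S})^{-1}$.*
4. *If $K$ is the connected component of $S\in J$ in the graph of links on $J$, then $t_{J,S}=t_{K,S}$.*

*Proof.* Part (1) is immediate. By (1), the share $t_{\mathcal S,S}$ determines all shares of $S$. It lies in $gG_{\mathcal S-S}$, and it is unchanged when $g$ is multiplied on the right by an element of $G_{\mathcal S-S}$. So it carries exactly the same information as this coset. Intersecting the cosets for $S\notin J$ gives (2).

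For (3), both $t_{J,S}\,t_{J-S,T}$ and $t_{J,T}\,t_{J-T,S}$ equal $g_J(g_{J-S-T})^{-1}$.

For (4), put $L=J\setminus K$. The generators from $K$ commute with those from $L$. Hence $g_J=g_Kg_L$ and $g_{J-S}=g_{K-S}\,g_L$, and $g_L$ cancels. ∎

The dealing phase treats the non-empty sets $J\subseteq\mathcal S$ in order of non-decreasing size. After $J$ has been treated, the members of each $S\in J$ hold a value $t_{J,S}$. The rules are as follows.

**Rule (D1).** If the graph of links on $J$ is disconnected, each region obtains its value from an earlier one by Lemma 5(4).

**Rule (D2).** If that graph is connected, use a fixed spanning tree with root $S$.

1. One member of $S$ draws $t_{J,S}$ uniformly from
$$\{t\in G_J:\ t_K=t_{K,S}\text{ for all }K\subsetneq J\} \tag{3}$$
and distributes it by $\mathsf{Send}_S$.
2. The other values are computed outwards along the tree by Lemma 5(3). Consider an edge from $S'$ to $T$. If these regions intersect, a common member evaluates the formula and uses $\mathsf{Send}_T$. Otherwise they use $\mathsf{Comp}_{S',T}$ with $\alpha=(t_{J,S'},t_{J-T,S'})$ and $\beta=t_{J-S',T}$.

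**Lemma 6.** *The values produced are distributed as the shares of a uniformly random $g\in G$. The view of any coalition $A$ in this phase determines the coset $gG_{J(A)}$ and is determined by it.*

*Proof.* We prove the first claim by induction along the order of treatment. Since $g_K=t_{K,S}\,g_{K-S}$, the shares for the sets treated before $J$ carry the same information as the elements $g_K$ for those sets.

By Lemma 5, all deterministic steps compute the correct shares. It remains to show that, for uniform $g$, the conditional law of $t_{J,S}$ given the earlier $g_K$ is uniform on (3).

Let
$$H=\{h\in G_J: h_K=1\text{ for all }K\subsetneq J\}.$$
By Lemma 5(1), the set (3) contains $t_{J,S}$, so it equals the coset $Ht_{J,S}$. If $K$ precedes $J$, then $J\cap K\subsetneq J$, so $h_K=h_{J\cap K}=1$ for every $h\in H$. Thus the bijection $g\mapsto hg$ fixes all the earlier $g_K$ and replaces $t_{J,S}$ by $ht_{J,S}$. The conditional law is therefore uniform on the coset.

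Everything that an agent draws, supplies or receives is a share belonging to a region containing that agent, and the agent obtains all such shares. The second claim now follows from Lemma 5(2). ∎

Call $(y,e)=z_0g$ the *result* of the deal. The signal $y_a$ is fixed by the moves of all regions not containing $a$, so agent $a$ knows it. Likewise, the members of $S$ know $e_S$.

### 4.4 Selection phase

The full ideal protocol has parameters $\eta>0$ and a positive integer $r$.

1. One agent draws an orbit $O\subseteq Y$ with probability $P(O)$ and announces it. The agents use the corresponding $\Omega$ and $\omega$ from Lemma 4.
2. They perform $r$ independent deals. After each deal, one member of every region $S$ announces a bit that equals $1$ with probability $\omega(e_S)$. The deal is *accepted* if all these bits equal $1$.
3. Each agent outputs its signal in the first accepted deal, or in the last deal if none is accepted.

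**Lemma 7.** *For suitable $\eta$ and $r$, this ideal protocol attains $P$ with any prescribed positive error.*

*Proof.* Each deal is accepted with positive probability. Choose $r$ so that, for every $O$, the probability that no deal is accepted is at most $\eta$. Condition on $O$ and on the position of the first accepted deal. Before the bits are announced, the result of a deal is uniform on $\Omega$. So the result of the selected deal has law $\nu$.

Apply Lemma 4 with $J=\mathcal S$. The conditional law of the output is within $\eta$ of $P(\cdot\mid O)$. Hence its unconditional law is within $2\eta$ of $P$.

Now let $A\in\mathcal A$. The deals are independent. By Lemma 6, all that $A$ sees of the selected deal is the coset $gG_{J(A)}$ and the fact of acceptance. Given the coset alone, the result is uniform on the orbit $C=z_0gG_{J(A)}$. Given acceptance as well, it has law $\nu(\cdot\mid C)$. The posterior of $A$ about the output is therefore $\nu_C$, and $C$ occurs with probability $\nu(C)$.

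By Lemma 3(2), $P_C=P(\cdot\mid\mathrm{out}_A)$. Lemma 4 now gives $\mathrm{leak}_A\le2\eta$. By Lemma 1, whose proof applies equally to ideal protocols, the error is at most $4\eta$. ∎

## 5 Soundness and completeness of the criterion

### 5.1 Soundness

Soundness means that every attainable structure is admissible. We first show that views inherit the independence and decoupling properties of the setup exactly. We then transfer these properties to the outputs and let the error tend to zero.

**Lemma 8.** *In every protocol from $Q$, the following hold.*

1. *Given $V_A$, the views of the regions of $A$ are mutually independent.*
2. *If $S$ and $T$ are decoupled in $Q$, then the conditional law of $V_S$ given $V_{\bar S}$ is also a function of $V_{\bar T}$.*

*Proof.* The probability of a run is
$$\prod_{i=1}^kQ(x^i)\prod_{a\in\Sigma}q_a(x_a,c_a,\tau).$$
Here $q_a$ is the product of the probabilities of the draws of $a$, multiplied by the indicator that the announcements of $a$ are those in $\tau$. Once $V_A$ is fixed, this expression factors over the regions of $A$. This proves (1).

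The same expression shows that the conditional law of $V_S$ given $V_{\bar S}$ depends only on $\tau$ and the distributions $Q^{x^i}_S$. By Lemma 2, these distributions are functions of $x_{\bar T}$. This proves (2). ∎

**Theorem 2 (Soundness).** *If $P$ is attainable from $Q$, then $P$ is admissible.*

*Proof.* Consider protocols with error $\varepsilon\to0$. By Lemma 1, their leaks are at most $2\varepsilon$.

Fix $A\in\mathcal A$ and a tuple $y_A$ of positive probability under $P$. For small $\varepsilon$, the probability of $\mathrm{out}_A=y_A$ is bounded away from zero. So there are views with this output whose posteriors tend to $P(\cdot\mid y_A)$. By Lemma 8(1), each of these posteriors is a product over the regions of $A$. The limit is then a product as well, which proves (A1).

For each $S\in\mathcal S$, fix a coalition $A\in\mathcal A$ of which it is a region. For $g:\prod_aY_a\to[0,1]$, put
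$$(K_Sg)(y)=\sum_u P(u\mid y_A)\,g(u,y_{\bar S}),$$
where $u$ ranges over the signals of $S$. By (A1), $K_Sg=\mathbf E_{\bar S}g$ on $Y$. By Lemma 8(1), the conditional law of $\mathrm{out}_S$ given $V_{\bar S}$ equals its conditional law given $V_A$. The bound on the leak therefore gives
$$\mathbb E\,\Big|\mathbb E[g(\mathrm{out})\mid V_{\bar S}]-(K_Sg)(\mathrm{out})\Big|\le2\varepsilon. \tag{4}$$

Let $S,T\in\mathcal S$ be decoupled in $Q$. Let $f$ be the indicator of $y_S=u$, and put
$$g=K_Sf,\qquad h=\mathbb E[f(\mathrm{out})\mid V_{\bar S}].$$
By Lemma 8(2), $h=\mathbb E[h\mid V_{\bar T}]$. Conditional expectation is a contraction in $L^1$. So by (4), consecutive terms in the list
$$g(\mathrm{out}),\qquad h,\qquad \mathbb E[g(\mathrm{out})\mid V_{\bar T}],\qquad (K_Tg)(\mathrm{out})$$
are at $L^1$-distance at most $2\varepsilon$.

It follows that the mean of $|g-K_Tg|$ under $P$ is at most $7\varepsilon$. This mean does not depend on the protocol, so it is zero. Thus on $Y$ the function $g(y)=P^y_S(u)$ equals $\mathbf E_{\bar T}g$ and depends only on $y_{\bar T}$. Lemma 2 gives (A2). ∎

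### 5.2 Completeness

In view of Lemma 7, it remains to implement the two operations using the setup and public announcements. We begin with two agents.

**Lemma 9.** *Suppose two agents hold arbitrarily many independent samples of a finite distribution $\mu$, and that*
$$\mu(u,v)\mu(u',v')\ne\mu(u,v')\mu(u',v)$$
*for some $u,u',v,v'$. Let $\varepsilon>0$.*

1. *Either agent can transmit a message from a finite set to the other, with failure probability at most $\varepsilon$, using a transcript whose law does not depend on the message.*
2. *Suppose also that $\mu(u,v)>0$ and $\mu(u,v')>0$. For any $f$ on a finite domain and respective inputs $\alpha,\beta$, the second agent can obtain $f(\alpha,\beta)$ with failure probability at most $\varepsilon$. The law of the transcript depends on neither input. The law of the first agent's view depends only on $\alpha$. The law of the second agent's view is within $\varepsilon$ of one depending only on $\beta$ and $f(\alpha,\beta)$.*

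*Proof.* Group the samples in pairs. The first agent reads $(u,u')$ as the bit $0$ and $(u',u)$ as the bit $1$. The second reads $(v,v')$ as $0$, $(v',v)$ as $1$, and $(v,v)$ as *blank*. Each announces which pairs it can read, and they keep the pairs that both can read. With enough samples, they keep as many pairs as they need with probability arbitrarily close to one. Otherwise they stop.

Given these announcements, the kept pairs are independent and identically distributed. In each of them, the first agent's bit is uniform and independent of whether the second reading is blank. A non-blank reading has positive probability. Given such a reading, it agrees with the first agent's bit with probability
$$\frac{\mu(u,v)\mu(u',v')}{\mu(u,v)\mu(u',v')+\mu(u,v')\mu(u',v)}\ne\frac12 .$$

For (1), the first agent sends a bit by announcing its sum modulo $2$ with each of many kept bits. These announcements are uniform. The second agent decodes from the non-blank positions, by majority or minority as appropriate. Longer messages are sent bit by bit. The hypothesis is symmetric in the two agents.

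For (2), at least one of $\mu(u',v)$ and $\mu(u',v')$ is positive. Exchanging $v$ and $v'$ if necessary, we may assume that blanks have positive probability. It suffices to treat Boolean $f$.

For each possible value $\beta'$ of its input, the second agent announces a long list of kept positions. The lists are disjoint and have a common fixed length. They are chosen uniformly subject to one constraint: the list for $\beta$ has no blanks, and all other lists have only blanks. With arbitrarily small probability the constraint cannot be met, and it is then dropped. The first agent sends each $f(\alpha,\beta')$ as in (1), using the list for $\beta'$.

The pattern of blanks is exchangeable and independent of the first agent's bits. So, whatever $\beta$ is, the lists are uniformly distributed and independent of those bits. This proves the claims about the transcript and the first view. When the constraint is met, the second agent decodes $f(\alpha,\beta)$ with high probability. The announcements on the other lists are then uniform and independent of the rest of its view. ∎

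Consider a subprotocol that uses fresh samples and fresh draws. It *$\varepsilon$-implements* an operation *against $A$* if, for all inputs to the operation:

- its outputs are correct with probability at least $1-\varepsilon$; and
- the view of $A$ in it is within $\varepsilon$ of a simulated view, whose law depends only on the inputs and correct outputs of $A$.

The operation is *implementable* if this can be achieved for every $\varepsilon>0$.

**Lemma 10.** *Replace $s$ calls in an ideal protocol by $\varepsilon$-implementations against $A$. On any inputs, the joint law of the view of $A$ and all outputs is then within $2s\varepsilon$ of the law obtained from the ideal protocol by adding the simulated views to the view of $A$.*

*Proof.* Couple the two executions call by call. As long as they agree, the next call has the same inputs in both. Its real view and outputs can be coupled with the simulated view and correct outputs, except with probability $2\varepsilon$. The claim follows by a union bound. ∎

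If a failed call leaves an instruction undefined, the agent concerned uses a fixed default value.

**Lemma 11.** *Each operation $\mathsf{Send}_S$ and $\mathsf{Comp}_{S,T}$ is implementable from $Q$, simultaneously against all coalitions.*

*Proof.* Let $S$ be a region of $A\in\mathcal A$. A coalition that meets $S$ receives the message of $\mathsf{Send}_S$, so it can simulate any implementation by running it. Every other coalition lies in $\bar S$. It therefore suffices to implement $\mathsf{Send}_S$ against $\bar S$.

We implement the same operation for a growing subset $S'\subseteq S$, always against $\bar S$. For a singleton there is nothing to do. Suppose it is implementable for $S'\ne S$. Write $S\setminus S'=\{b_1,\dots,b_h\}$ and put $W_i=\bar S\cup\{b_1,\dots,b_{i-1}\}$.

Suppose that, for every $i$, the signals of $S'$ and $b_i$ were independent under $Q$ given those of $W_i$. By the chain rule, the signals of $S'$ and $S\setminus S'$ would be independent given those of $\bar S$. Conditioning the signals of $S$ on $\bar S$ is the same as conditioning them on $A$. So the region $S$ could be split, contrary to Definition 5.

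Hence there are $i$ and a value $w$ of the signals of $W_i$, of positive probability, given which the signals of $S'$ and $b_i$ are dependent. Their conditional joint distribution has a non-zero $2\times2$ minor, as Lemma 9 requires.

The agents in $W_i$ announce their signals in a large fresh batch, and the samples showing $w$ are retained. The members of $S'$ pass their signals in these samples to one member $a\in S'$, using $\mathsf{Send}_{S'}$. Since $\bar S\subseteq W_i$, everything that $\bar S$ sees of this batch is public. By Lemma 9(1), $a$ and $b_i$ can now send messages to each other secretly from $\bar S$. Relaying through $a$ gives $\mathsf{Send}_{S'\cup\{b_i\}}$, and Lemma 10 removes the calls to $\mathsf{Send}_{S'}$. This completes the induction.

Now let $S,T$ be disjoint linked regions, and put $U=\Sigma\setminus(S\cup T)$. Condition (2) of Lemma 2 fails for $Q$. So, for some value $w$ of the signals of $U$, the conditional distribution $\mu$ of the signals of $S$ and $T$ has two non-proportional columns with positive entries in a common row. Thus $\mu$ satisfies the hypotheses of Lemma 9(2).

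The agents in $U$ announce their signals in a fresh batch, and the samples showing $w$ are retained. Using $\mathsf{Send}_S$ and $\mathsf{Send}_T$, each of the two regions passes its signals to a leader. The leaders run the protocol of Lemma 9(2), and the leader of $T$ distributes the result by $\mathsf{Send}_T$. There are four kinds of coalition.

- One that meets both regions knows both inputs, and can simulate the whole subprotocol.
- One that meets only $S$ sees no more than the first leader, whose view is simulated from $\alpha$.
- One that meets only $T$ sees no more than the second leader, whose view is simulated from $\beta$ and $f(\alpha,\beta)$.
- One that meets neither sees only the announcements, whose law depends on neither input.

Lemma 10 again removes the calls to $\mathsf{Send}$. ∎

**Theorem 3 (Completeness).** *If $P$ is admissible, then $P$ is attainable from $Q$.*

*Proof.* By Lemma 7, choose an ideal protocol with error $\varepsilon/2$. It makes a bounded number of calls. Replace them by sufficiently accurate implementations from Lemma 11. For each coalition, compose its simulator for the ideal protocol with the simulators for the calls. By Lemma 10, the additional error can be made at most $\varepsilon/2$. ∎

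Theorem 1 follows from Theorems 2 and 3.

## 6 Consequences, complexity, and efficiency

In this section all coalitions in $\mathcal A$ are non-empty.

### 6.1 Private channels

Let $\mathcal N$ be a connected undirected graph on $\Sigma$. In a protocol *over $\mathcal N$*, each message goes to one designated neighbour and is seen only by its sender and its receiver. Let $K_{\mathcal N}$ be the structure that gives an independent uniform bit to the two ends of each edge.

Attainability over $\mathcal N$ from $Q$ is the same as attainability from the product $Q\otimes K_{\mathcal N}$ by public discussion. In one direction, encode the messages with fixed length and announce them under one-time pads. This adds only independent uniform bits to the view of a coalition. In the other direction, send the keys along the edges and forward every announcement to all agents.

By Lemma 2(2), two sets are decoupled in a product exactly when they are decoupled in both factors. All disjoint sets $S,T$ are decoupled in $K_{\mathcal N}$, because the conditional law for $S$ is determined by the bits on edges leaving $S$, and $S$ holds these bits. For the complete graph, the only region of a proper coalition $A$ is $\bar A$. Theorem 1 therefore gives the following.

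**Corollary 1.** *With private channels between all agents, $P$ is attainable from $Q$ if and only if, for all $A,B\in\mathcal A$ with $A\cup B=\Sigma$, the operators $\mathbf E_A$ and $\mathbf E_B$ commute in $P$ whenever they commute in $Q$.*

Order the unordered pairs $\{S,T\}$ of disjoint non-empty sets by inclusion of their two components. Let $\mathcal U(P)$ be the set of pairs that are not decoupled in $P$.

**Corollary 2.** *Assume private channels between all agents.*

1. *Every finite structure is attainable from $Q$ if and only if no proper coalitions $A,B\in\mathcal A$ with $A\cup B=\Sigma$ have commuting expectations in $Q$.*
2. *If $\mathcal A$ contains all non-empty coalitions, then $\mathcal U$ induces an order isomorphism from the structures, modulo mutual attainability, onto the lattice of upward closed sets of pairs.*

*Proof.* If $S'\subseteq S$, then $P^y_{S'}$ is determined by $P^y_S$ and $y_S$. By Lemma 2(2) and symmetry, decoupling passes to smaller sets. Hence $\mathcal U(P)$ is upward closed.

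Given $\{S,T\}$, draw $(u,v)$ uniformly from $\{(0,0),(0,1),(1,0)\}$. Give $u$ to every member of $S$, give $v$ to every member of $T$, and give constant signals to the other agents. Then $S$ and $T$ are not decoupled. A set that includes neither $S$ nor $T$ has its signals determined by its complement, so it is decoupled from every disjoint set. The pairs that are not decoupled in this structure are therefore exactly those above $\{S,T\}$.

Products of these structures realize every upward closed set. Both claims now follow from Corollary 1. ∎

For two agents there are two classes, which is the known dichotomy [15, 17]. For three agents there are three minimal and three maximal pairs, arranged in a hexagon. Counting upward closed sets by the number of minimal pairs that they contain gives $8+6+3+1=18$ classes.

*Example 2.* Let agents $1,2$ share a sample of the three-point distribution just used, and let agents $2,3$ share an independent sample of it. No bipartition of the agents is decoupled, but $\{1\}$ and $\{3\}$ are. So this setup does not allow the deal of Example 1 with four cards, securely against all coalitions. In the presence of a setup, testing bipartitions is therefore not enough.

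### 6.2 Attainability without setup

Call a protocol *knowledge-exact* if the following two conditions hold.

- Its possible outputs are exactly the states of $P$.
- For every $A\in\mathcal A$ and every possible view of $A$, the outputs compatible with that view are exactly the states extending $\mathrm{out}_A$.

**Theorem 4.** *Let $\mathcal N$ be connected, and assume that there is no setup. A finite structure $P$ is attainable over $\mathcal N$ if and only if both of the following hold.*

1. *For each $A\in\mathcal A$, the signals of the connected components of $\mathcal N-A$ are mutually independent given the signals of $A$.*
2. *Any two disjoint sets that occur as such components, for the same or different coalitions, are decoupled in $P$.*

*In that case the protocols can be chosen knowledge-exact. If $P$ is uniform on its support, the error can also be made zero.*

*Proof.* The regions of $A$ for $K_{\mathcal N}$ are the components of $\mathcal N-A$, and all disjoint sets are decoupled in $K_{\mathcal N}$. The equivalence is thus a case of Theorem 1.

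Here linked regions always intersect, so $\mathsf{Comp}$ is never called. Each region is connected, so $\mathsf{Send}$ is implemented exactly by forwarding inside the region. The ideal protocol of Section 4 is therefore itself a protocol over $\mathcal N$.

Replace $\omega$ by $(1-2\theta)\omega+\theta$ for a small $\theta>0$. This changes the error by at most $\theta$ times the number of announced bits. Now no announced bit excludes any result of a deal. Lemmas 3(2) and 6 show that the protocol is knowledge-exact.

If $P$ is uniform on its support, announce $O$, perform one deal without counters, and output its result. The same two lemmas show that the output has law $P$ and that every leak is zero. ∎

**Corollary 3.** *Assume private channels between all agents, no setup, and that $\mathcal A$ is closed under non-empty subsets. Then $P$ is attainable if and only if $A$ and $\bar A$ are decoupled in $P$ whenever both belong to $\mathcal A$.*

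*Proof.* If $S,T$ are disjoint regions, then $\bar S\in\mathcal A$ and $S\subseteq\bar T\in\mathcal A$. So both $S$ and $\bar S$ belong to $\mathcal A$. If they are decoupled, then so are $S$ and $T\subseteq\bar S$. Now apply Theorem 4. ∎

We return to the models of [3]. The runs of a protocol form a CMAEM, in which an agent cannot distinguish runs that give it the same view. Label each run as its output is labelled.

Suppose the protocol is knowledge-exact for all non-empty coalitions. Then $\mathrm{out}$ is a surjective bounded morphism for every $\mathcal R^D_A$, and hence for the common knowledge relations as well. Each run therefore satisfies the same **CMAEL(CD)**-formulae as its output.

**Corollary 4.** *Let $\mathcal M$ be a finite CMAEM in which $\mathcal R^D_\Sigma$ is the identity. With private channels between all agents and no setup, $\mathcal M$ has a protocol that is knowledge-exact for all non-empty coalitions if and only if its frame validates*
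$$\mathbf D_A\mathbf D_{\bar A}\,p\to\mathbf D_{\bar A}\mathbf D_A\,p$$
*for every non-empty proper coalition $A$.*

*Proof.* These formulae say that $\mathcal R^D_A$ and $\mathcal R^D_{\bar A}$ commute. If they do, the uniform prior satisfies Lemma 2(3) on every bipartition. Corollary 3 and Theorem 4 then supply the protocol.

Conversely, two runs with the same messages between $A$ and $\bar A$ can be recombined, by taking the view of $A$ from one and the view of $\bar A$ from the other. So the two relations commute on runs. Validity on frames passes to bounded morphic images. ∎

### 6.3 Complexity and efficiency

When $P$ and $Q$ have rational probabilities, the regions and both conditions of Definition 6 can be computed by finitely many exact comparisons. Attainability is therefore decidable. With private channels between all agents, Lemma 2(2) gives a test whose running time is polynomial in the size of the probability tables and of the list $\mathcal A$.

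The protocols are much more expensive than the test. The dealing phase visits every set of regions, and the probability of accepting a deal can decrease exponentially with the range of the counters. In particular, we do not obtain negligible error with communication polynomial in a security parameter.

## 7 Concluding remarks

For finite information structures and passive coalitions, with arbitrarily small error and unrestricted cost, conditional independence and commutation of expectations account for every obstacle to replacing a dealer by communication. Given a finite model of an epistemic specification, in which the signals determine the state, the criterion decides whether the agents can bring that model about. When they can, the proof constructs the protocol.

Three questions remain outside our results.

- Without setup, can every attainable structure with rational probabilities be attained with zero error? Theorem 4 gives this for uniform priors.
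- How must the communication and the number of setup samples grow as the error decreases?
- Which of the pseudo-models of [3], equipped with a prior, are attainable? There a coalition may know more than the intersection of its members' relations indicates, and our construction of commuting moves does not apply.
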